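\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{cond}{Condition}[section]
\theoremstyle{plain}
\newtheorem{theo}[cond]{Theorem}
\newtheorem{prop}[cond]{Proposition}
\newtheorem{lem}[cond]{Lemma}

\newcommand{\diff}{\mathrm{d}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Expect}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\bfX}{\boldsymbol{X}}
\newcommand{\bfW}{\boldsymbol{W}}
\newcommand{\bfx}{\boldsymbol{x}}
\newcommand{\bfw}{\boldsymbol{w}}
\newcommand{\simp}{\mathcal{S}}
\newcommand{\Adj}{\mathrm{(Adj)}}
\newcommand{\hg}{\widehat{\gamma}_n}
\newcommand{\hga}{\widehat{\gamma}_n^{\Adj}}
\newcommand{\hr}{\widehat{\rho}_n}
\newcommand{\hb}{\widehat{\beta}_n}
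\newcommand{\hl}{\widehat{\lambda}_n}
\newcommand{\hw}{\widehat{w}_{j,n}}
\newcommand{\wbar}{\overline{w}_j}
\newcommand{\tod}{\stackrel{d}{\to}}
\newcommand{\topr}{\stackrel{p}{\to}}

\title{An elementary proof of asymptotic normality for marginal expected shortfall estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marginal expected shortfall measures what one institution is expected to lose when the whole market suffers a large loss. Padoan, Rizzelli and Schiavone estimate it at extreme levels from the radial and angular parts of a regularly varying vector. Their main theorem states that the estimator and a bias-corrected version are asymptotically normal. We give a short proof from first principles. It rests on one expansion of the density, and its probabilistic tools are R\'enyi's representation, the classical central limit theorem and the inequalities of Markov and Chebyshev. The assertion about the uncorrected estimator is obtained as stated. The assertion about the corrected estimator omits a rate condition that is customary in bias reduction, and an example shows that it is false as printed. We prove it under a weaker condition than the customary one, and show that this condition is also necessary.
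\end{abstract}

\section{Introduction}\label{sec:intro}

A basic problem in the study of systemic risk is to divide an extreme market loss among the institutions that make up the market. Let $X_1,\ldots,X_d$ be their losses, let $R=X_1+\cdots+X_d$, and let $Q_R(\tau)$ be the $\tau$-quantile of $R$. The share of institution $j$ is its Marginal Expected Shortfall (MES),
$$
\theta_j(\tau)=\Expect\left(X_j\mid R>Q_R(\tau)\right),
$$
see \citet{acharya2017}. When $1-\tau$ is comparable to the reciprocal of the sample size, estimation requires extrapolation. \citet{cai2015} extrapolate with bivariate extreme value theory. \citet{prs2023}, henceforth PRS, use multivariate regular variation and combine the estimators of \citet{hill1975} and \citet{weissman1978} with an empirical angular mean. Their main result, Theorem 3.1, gives the limit law of this estimator and of a bias-corrected version.

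The first aim of this paper is a short proof of that result. Extrapolation multiplies the error of the Hill estimator by a diverging logarithm, so every other error needs only a crude bound. For the angular mean, which is the one multivariate ingredient, the bound is immediate: given the radii, it is an average of independent variables in $[0,1]$. All the radial statistics, including those in the bias correction, are then read off one expansion of the log-excesses. We need no empirical process, no uniform inequality for regularly varying functions and no limit law for the angular part. Nor do we quote any limit theorem for the Hill, Weissman or second-order estimators. The approximation rate in Theorem 2.3 of PRS comes out along the way.

The second aim is to settle when the assertion about the corrected estimator is true. Results on corrected Hill estimators usually assume that the second-order parameter is estimated with error $o_p(1/\log n)$ \citep[e.g.][Theorem 4.1]{hcg2026}. The statement in PRS has no such hypothesis, and we show by an example that it can fail. Our proof gives the assertion under a weaker condition than the usual one. This condition is also necessary, so the proof covers every case in which the assertion holds.

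Several ingredients are known. The use of the representation of \citet{renyi1953} for the Hill estimator is classical, and so is the dominance of the extrapolation error \citep[Sections 3.2 and 4.3]{dehaan2006}. The closest work in spirit is \citet{bobbia2021}, who replace empirical processes by couplings and Wasserstein distances for univariate estimators; our bound \eqref{eq:L1} is of that type. The conditional independence of concomitants of order statistics goes back to \citet{bhattacharya1974}. The second-order estimators and their basic asymptotics, which we reprove in Lemma \ref{lem:second}, are due to \citet{fraga2003} and \citet{gomes2002}. The bias corrections are due to \citet{caeiro2005} and \citet{gomes2007}, and a linearised analogue of \eqref{eq:adj} for tail index estimators appears in \citet[Proposition 4.7]{hcg2026}. All references to PRS concern the arXiv text of April 2023. Its proofs are in a separate supplement, which we have not seen and do not use. We do not treat its extension to time series.

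Section \ref{sec:model} describes the model, Section \ref{sec:inference} defines the estimators and states the theorem, and Section \ref{sec:sharp} discusses the rate condition. The complete proof of the theorem is Appendix \ref{app:main}. Appendix \ref{app:sharp}, on which that proof does not depend, establishes the results of Section \ref{sec:sharp}.

\section{Statistical model}\label{sec:model}

Let $\bfX=(X_1,\ldots,X_d)^\top$ take values in $[0,\infty)^d$ and have density $f$. Its radius is $R=\|\bfX\|_1$ and its angle is $\bfW=\bfX/R$. The angle lies in the unit simplex $\simp$, which carries the measure $\diff\bfw=\diff w_1\cdots\diff w_{d-1}$. As in PRS, $\bfX$ is regularly varying with index $1/\gamma$, and its angular probability measure has a bounded continuous density $h>0$ such that
\begin{equation}\label{eq:first}
\sup_{\bfw\in\simp}\left|\frac{t^df(t\bfw)}{\Prob(R>t)}-\frac{h(\bfw)}{\gamma}\right|\to0,\qquad t\to\infty.
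\end{equation}
We take $0<\gamma<1$. The upper bound is implicit in PRS, since otherwise the MES is infinite under the condition below, which is their Condition 2.2.

\begin{cond}\label{cond:second}
There is $\rho<0$ such that the following hold for every $j\in\{1,\ldots,d\}$ as $t\to\infty$.
\begin{enumerate}
\item[(a)] For a function $A_{X_j}$ with $t^{-\rho}A_{X_j}(t)\to a_j\in\Real\setminus\{0\}$ and every $x>0$,
$$
\frac{\Prob(X_j>tx)}{\Prob(X_j>t)}=x^{-1/\gamma}\left\{1+A_{X_j}(t)\frac{x^\rho-1}{\rho}+o(t^\rho)\right\}.
$$
\item[(b)] For a constant $\kappa_j$ and a nonnull function $g_j$, integrable away from the origin and bounded on $\simp$,
$$
\frac{t^df(t\bfx)}{\Prob(X_j>t)}=\kappa_j\|\bfx\|_1^{-d-1/\gamma}h(\bfx/\|\bfx\|_1)+A_{X_j}(t)g_j(\bfx)+o(t^\rho),
$$
pointwise on $(0,\infty)^d$ and uniformly on $\simp$.
\end{enumerate}
\end{cond}

The pair $(R,\bfW)$ has density $r^{d-1}f(r\bfw)$. Let $f_R$ and $m_j(r)=\Expect(W_j\mid R=r)$ be the radial density and the regression function computed from it. Put $U_R(t)=Q_R(1-1/t)$, $\rho_R=\gamma\rho$ and $\wbar=\int_\simp w_jh(\bfw)\diff\bfw>0$.

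\begin{prop}\label{prop:model}
Under Condition \ref{cond:second} there are constants $C_R>0$ and $\beta_R,b_1,\ldots,b_d\in\Real$ such that, for every $j$ and as $t\to\infty$,
\begin{align}
U_R(t)&=C_Rt^\gamma\left\{1+(\beta_R/\rho_R+o(1))t^{\rho_R}\right\},\label{eq:U}\\
m_j(t)&=\wbar+O(t^\rho),\label{eq:m}\\
\theta_j(1-1/t)&=U_R(t)\frac{\wbar}{1-\gamma}\left\{1+(b_j+o(1))t^{\rho_R}\right\}.\label{eq:theta}
\end{align}
\end{prop}

The proof also shows that the $(1-1/t)$-quantile of $X_j$ is asymptotic to a positive multiple of $t^\gamma$. The value of $A_{X_j}$ at that quantile is therefore asymptotic to a nonzero multiple of $t^{\rho_R}$, so \eqref{eq:theta} is Theorem 2.3 of PRS. From now on $A_R(t)=\beta_Rt^{\rho_R}$.

\section{Inference}\label{sec:inference}

Take independent copies $\bfX_1,\ldots,\bfX_n$ of $\bfX$, with radii $R_i$, angles $\bfW_i$ and ordered radii $R_{(1,n)}\le\cdots\le R_{(n,n)}$. Let $k=k_n\to\infty$ with $k=o(n)$, and let the levels $\tau_n$ satisfy
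$$
\ell_n:=\log\frac{k}{n(1-\tau_n)}\to\infty.
$$
This includes the setting of PRS, where $n(1-\tau_n)$ has a finite positive limit. Write $L_{i,m}=\log(R_{(n-i+1,n)}/R_{(n-m,n)})$ for the log-excesses. The Hill estimator, the angular mean and the MES estimator are
$$
\hg=\frac1k\sum_{i=1}^kL_{i,k},\qquad
\hw=\frac1k\sum_{i=1}^nW_{i,j}\indic(R_i>R_{(n-k,n)}),
$$
$$
\widehat\theta_j(\tau_n)=R_{(n-k,n)}\,e^{\ell_n\hg}\frac{\hw}{1-\hg}.
$$

The bias correction uses a second sequence $s=s_n\to\infty$, with $s=o(n)$, and the second-order estimators adopted by \citet{gomes2007}; see also \citet[equations (25)--(27)]{hcg2026}. Fix either $\varphi(x)=\log x$ or $\varphi(x)=x^\zeta$ with $\zeta\ne0$, and set
\begin{equation}\label{eq:rhohat}
\mu_p=\left(\frac1{p!\,s}\sum_{i=1}^sL_{i,s}^p\right)^{1/p},\quad
T_n=\frac{\varphi(\mu_1)-\varphi(\mu_2)}{\varphi(\mu_2)-\varphi(\mu_3)},\quad
\hr=-\left|\frac{3(T_n-1)}{T_n-3}\right|.
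\end{equation}
With $D(q)=s^{-1}\sum_{i=1}^s(i/s)^q$ and $N(q)=\sum_{i=1}^s(i/s)^{q+1}(L_{i,s}-L_{i+1,s})$, set
$$
\hb=\left(\frac sn\right)^{\hr}\frac{D(-\hr)N(0)-N(-\hr)}{D(-\hr)N(-\hr)-N(-2\hr)},\qquad
B_n=\hb\left(\frac nk\right)^{\hr}.
$$
In the normalisation \eqref{eq:U}, the target of $\hb$ is $\beta_R/\gamma$. The corrected estimators of PRS are
$$
\hga=\hg\left(1-\frac{B_n}{1-\hr}\right),
$$
$$
\widehat\theta_j^{\Adj}(\tau_n)=R_{(n-k,n)}\exp\left(\ell_n\hga+B_n\frac{e^{\hr\ell_n}-1}{\hr}\right)\frac{\hw}{1-\hga}.
$$
We study the normalised errors
$$
Z_n=\frac{\sqrt k}{\ell_n}\log\frac{\widehat\theta_j(\tau_n)}{\theta_j(\tau_n)},\qquad
Z_n^{\Adj}=\frac{\sqrt k}{\ell_n}\log\frac{\widehat\theta_j^{\Adj}(\tau_n)}{\theta_j(\tau_n)}.
$$
Under the respective hypotheses below, they are well defined with probability tending to one.

\begin{theo}\label{theo:main}
Let Condition \ref{cond:second} hold and let $\sqrt k\,(n/k)^{\rho_R}$ have a finite limit. Put $\lambda_n=\sqrt kA_R(n/k)$ and $\lambda_R=\lim\lambda_n$, and fix $j\in\{1,\ldots,d\}$.
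\begin{enumerate}
\item[(i)] We have $Z_n\tod\mathcal N\left(\lambda_R/(1-\rho_R),\gamma^2\right)$.
\item[(ii)] If also $\sqrt s\,|A_R(n/s)|\to\infty$, then $s/k\to\infty$, $\hr\topr\rho_R$ and
\begin{equation}\label{eq:adj}
Z_n^{\Adj}=Z_n-\hl\left\{\frac1{1-\rho_R}+o_p(1)\right\},\qquad
\hl:=\lambda_n\left(\frac sk\right)^{\hr-\rho_R}.
\end{equation}
Consequently $Z_n^{\Adj}\tod\mathcal N(0,\gamma^2)$ whenever
\begin{equation}\label{eq:rate}
\hl\topr\lambda_R.
\end{equation}
\end{enumerate}
\end{theo}

PRS formulate their theorem with $\beta_R\neq0$. In that case the assumption on $k$ is exactly theirs, namely $\sqrt kA_R(n/k)\to\lambda_R\in\Real$. Our wording lets part (i) cover $\beta_R=0$ as well.

Condition \eqref{eq:rate} holds if $(\hr-\rho_R)\log(s/k)\topr0$, and hence under the customary assumption $(\hr-\rho_R)\log n\topr0$. It is automatic if $k=O(n^\alpha)$ with $\alpha<2|\rho_R|/(1+2|\rho_R|)$, because $\lambda_n$ then decays like a power of $n$ while $(s/k)^{\hr-\rho_R}=n^{o_p(1)}$.

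\section{Necessity of the rate condition}\label{sec:sharp}

Condition \eqref{eq:rate} has a deterministic form. Let $T_n^\circ$ and $\rho_n^\circ$ be the numbers obtained from \eqref{eq:rhohat} when $\mu_p$ is replaced by
$$
\mu_p^\circ=\left[\frac1{p!}\Expect\left\{\log^p\frac{R}{U_R(n/s)}\,\Big|\,R>U_R(n/s)\right\}\right]^{1/p},
$$
and put $\lambda_n^\circ=\lambda_n(s/k)^{\rho_n^\circ-\rho_R}$.

\begin{prop}\label{prop:sharp}
In the setting of Theorem \ref{theo:main}, let $\sqrt s\,|A_R(n/s)|\to\infty$. Then $\hl-\lambda_n^\circ\topr0$, and
$$
Z_n^{\Adj}\tod\mathcal N(0,\gamma^2)\quad\Longleftrightarrow\quad\hl\topr\lambda_R\quad\Longleftrightarrow\quad\lambda_n^\circ\to\lambda_R.
$$
These statements hold if, for some $\eta>0$, the term $o(1)$ in \eqref{eq:U} is $O(t^{-\eta})$ and $s=O(n^{1-\eta})$.
\end{prop}

In the next example the correction removes none of the asymptotic bias.

\begin{prop}\label{prop:example}
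Let $E$ be standard exponential, let $W$ be uniform on $(0,1)$ and independent of $E$, and set
$$
R=\exp\left(\tfrac12E-e^{-E}-\tfrac23e^{-3E/2}\right),\qquad\bfX=R\,(W,1-W)^\top.
$$
Take $\tau_n=1-1/n$, $k=\lfloor n^{2/3}\rfloor$ and $s=\lfloor n/\log n\rfloor$. Then \eqref{eq:first} and Condition \ref{cond:second} hold with $\gamma=1/2$, and we have $\sqrt kA_R(n/k)\to1$ and $\sqrt sA_R(n/s)\to\infty$. Nevertheless $Z_n^{\Adj}\tod\mathcal N(1/2,1/4)$ for every choice of $\varphi$ in \eqref{eq:rhohat}.
\end{prop}

The example satisfies every hypothesis printed in Theorem 3.1 of PRS, according to which the limit would be $\mathcal N(0,1/4)$.

\appendix

\section{Proofs of the main results}\label{app:main}

\subsection{Proof of Proposition \ref{prop:model}}

Let $G(t)=\log\{t^{1/\gamma}\Prob(X_j>t)\}$. By Condition \ref{cond:second}(a), for each $x>0$,
$$
G(xt)-G(t)=\left\{a_j(x^\rho-1)/\rho+o(1)\right\}t^\rho.
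$$
Take $x=2$ and sum over $t,2t,4t,\ldots$. The geometric series shows that $G_\infty=\lim_{m\to\infty}G(2^mt)$ is finite and that $G(t)=G_\infty+(a_j/\rho+o(1))t^\rho$. The limit does not depend on $t$, because $G(x2^mt)-G(2^mt)\to0$ for every $x>0$. Thus
$$
\Prob(X_j>t)=e^{G_\infty}t^{-1/\gamma}\{1+(a_j/\rho+o(1))t^\rho\}.
$$
Inserting this in Condition \ref{cond:second}(b), for any one $j$, gives
\begin{equation}\label{eq:density}
r^{d-1}f(r\bfw)=Kr^{-1-1/\gamma}\left\{h(\bfw)+r^\rho g(\bfw)+o(r^\rho)\right\}
\end{equation}
uniformly on $\simp$, with $g$ bounded. Here $K=\kappa_je^{G_\infty}$ is positive by \eqref{eq:first}, since $X_j\le R$.

The rest is integration; $v_0,v_j,v_0',v_j'$ denote real constants. Integrating \eqref{eq:density} over $\simp$ against $1$ and against $w_j$ gives
\begin{align*}
f_R(r)&=Kr^{-1-1/\gamma}\{1+(v_0+o(1))r^\rho\},\\
m_j(r)f_R(r)&=K\wbar r^{-1-1/\gamma}\{1+(v_j+o(1))r^\rho\}.
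\end{align*}
Their ratio gives \eqref{eq:m}. Integrating $f_R(r)$ and $r\,m_j(r)f_R(r)$ over $r>u$ gives
\begin{align*}
\Prob(R>u)&=\gamma Ku^{-1/\gamma}\{1+(v_0'+o(1))u^\rho\},\\
\Expect\{X_j\indic(R>u)\}&=\frac{\gamma K\wbar}{1-\gamma}u^{1-1/\gamma}\{1+(v_j'+o(1))u^\rho\}.
\end{align*}
Put $u=U_R(t)$, so that $\Prob(R>u)=1/t$. With $C_R=(\gamma K)^\gamma$, the first line reads $u=C_Rt^\gamma\{1+(v_0'+o(1))u^\rho\}^\gamma$. Hence $u^\rho\sim C_R^\rho t^{\rho_R}$, and \eqref{eq:U} follows. The ratio of the two lines gives \eqref{eq:theta}. \qed

\subsection{Proof of Theorem \ref{theo:main}(i)}

\emph{The log-excesses.} Since $R$ has a continuous law, almost surely $\log R_i=V(E_i)$, where the $E_i$ are independent standard exponential variables and, by \eqref{eq:U},
\begin{equation}\label{eq:V}
V(x):=\log U_R(e^x)=\log C_R+\gamma x+(\beta_R/\rho_R+o(1))e^{\rho_Rx},\qquad x\to\infty.
\end{equation}
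R\'enyi's representation states that $E_{(n-i+1,n)}=\sum_{l=i}^nE_l^*/l$ for $1\le i\le n$, where the $E_l^*$ are again independent standard exponential variables. Let $m\to\infty$ with $m=o(n)$. Then $\xi_m:=E_{(n-m,n)}$ has mean $\log(n/m)+O(1/m)$ and variance at most $1/m$, so
\begin{equation}\label{eq:xi}
\xi_m=\log(n/m)+O_p(m^{-1/2}).
\end{equation}
Moreover, the variables $Y_i:=E_{(n-i+1,n)}-\xi_m=\sum_{l=i}^mE_l^*/l$, for $i\le m$, are distributed as a standard exponential sample of size $m$ in decreasing order. Averages over the $Y_i$ can therefore be treated as i.i.d.\ averages. Since $L_{i,m}=V(\xi_m+Y_i)-V(\xi_m)$, \eqref{eq:V} and \eqref{eq:xi} give, uniformly in $i\le m$,
\begin{equation}\label{eq:key}
L_{i,m}=\gamma Y_i+(n/m)^{\rho_R}\{\beta_R\psi(Y_i)+o_p(1)\},\qquad\psi(y):=\frac{e^{\rho_Ry}-1}{\rho_R}.
\end{equation}
On $[0,\infty)$ the function $\psi$ is bounded and $1$-Lipschitz, and $\Expect\psi(Y)=1/(1-\rho_R)$ for a standard exponential $Y$.

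\emph{The radial terms.} Take $m=k$ and recall that $(n/k)^{\rho_R}=O(k^{-1/2})$. Average \eqref{eq:key}, and apply the central limit theorem to the $Y_i$ and Chebyshev's inequality to the $\psi(Y_i)$. This gives
\begin{equation}\label{eq:hill}
\sqrt k(\hg-\gamma)\tod\mathcal N\left(\lambda_R/(1-\rho_R),\gamma^2\right).
\end{equation}
Also, by \eqref{eq:V} and \eqref{eq:xi},
\begin{equation}\label{eq:threshold}
\log R_{(n-k,n)}=\log C_R+\gamma\log(n/k)+O_p(k^{-1/2}).
\end{equation}

\emph{The angular term.} Given $R_1,\ldots,R_n$, the statistic $\hw$ is an average of $k$ independent variables in $[0,1]$ with means $m_j(R_i)$. Its conditional variance is at most $1/k$. By \eqref{eq:m} and \eqref{eq:threshold}, its conditional mean differs from $\wbar$ by at most
$$
\sup_{r>R_{(n-k,n)}}|m_j(r)-\wbar|=O_p\left((n/k)^{\gamma\rho}\right)=O_p(k^{-1/2}).
$$
Chebyshev's inequality yields $\hw=\wbar+O_p(k^{-1/2})$.

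\emph{Conclusion.} The estimates just obtained give the first line below. The second follows from \eqref{eq:U} and \eqref{eq:theta} at $t=1/(1-\tau_n)=e^{\ell_n}n/k$:
\begin{align*}
\log\widehat\theta_j(\tau_n)&=\log\frac{C_R\wbar}{1-\gamma}+\gamma\log\frac nk+\ell_n\hg+O_p(k^{-1/2}),\\
\log\theta_j(\tau_n)&=\log\frac{C_R\wbar}{1-\gamma}+\gamma\log\frac nk+\ell_n\gamma+O(k^{-1/2}).
\end{align*}
Hence $Z_n=\sqrt k(\hg-\gamma)+O_p(1/\ell_n)$, and \eqref{eq:hill} completes the proof. \qed

\subsection{Proof of Theorem \ref{theo:main}(ii)}

Write $a=A_R(n/s)$, so that $a\to0$ and $s^{-1/2}=o(|a|)$. With $m=s$, \eqref{eq:key} reads
\begin{equation}\label{eq:keys}
L_{i,s}=\gamma Y_i+a\{\psi(Y_i)+o_p(1)\},\qquad\text{uniformly in }i\le s.
\end{equation}

\begin{lem}\label{lem:second}
We have $\hr\topr\rho_R$ and $\gamma\hb(n/s)^{\hr}=a\{1+o_p(1)\}$.
\end{lem}

\begin{proof}
Let $z=1/(1-\rho_R)$. For $p=1,2,3$,
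$$
c_p:=\frac{\Expect\{Y^{p-1}\psi(Y)\}}{p!}=\frac{z^p-1}{p\rho_R}=\frac{z+\cdots+z^p}{p}.
$$
Raise \eqref{eq:keys} to the power $p$ and average. Each i.i.d.\ average is within $O_p(s^{-1/2})=o_p(a)$ of its mean, so $\mu_p^p=\gamma^p+p\gamma^{p-1}ac_p+o_p(a)$. Thus
\begin{equation}\label{eq:mu}
\mu_p=\gamma+ac_p+o_p(a),\qquad c_1-c_2=\frac{z(1-z)}2,\qquad c_2-c_3=\frac{z(1-z)(1+2z)}6.
\end{equation}
As $\varphi'(\gamma)\neq0$, we get $T_n\topr3/(1+2z)=3(1-\rho_R)/(3-\rho_R)$, and so $\hr\topr\rho_R$.

Next, let $\overline G_s$ be the empirical survival function of $Y_1,\ldots,Y_s$. Computing the area between its graph and that of $e^{-y}$ in two ways gives
\begin{equation}\label{eq:L1}
\Expect\int_0^1|Y_{\lceil su\rceil}+\log u|\,\diff u=\int_0^\infty\Expect|\overline G_s(y)-e^{-y}|\,\diff y\le\int_0^\infty\sqrt{\frac{e^{-y}}{s}}\,\diff y=\frac2{\sqrt s}.
\end{equation}
By \eqref{eq:keys} and \eqref{eq:L1}, the function $u\mapsto L_{\lceil su\rceil,s}$ is within $o_p(a)$ of $-\gamma\log u+a\psi(-\log u)$ in $L^1(0,1)$. Summation by parts then gives, uniformly for $q$ in bounded subsets of $[0,\infty)$,
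$$
N(q)=\int_0^1(q+1)u^qL_{\lceil su\rceil,s}\,\diff u=\frac\gamma{q+1}+\frac a{q+1-\rho_R}+o_p(a).
$$
Also $|D(q)-1/(q+1)|\le1/s$ for all $q\ge0$. By uniformity we may substitute $q=0,-\hr,-2\hr$. The terms in $\gamma$ cancel in the numerator of $\hb$, and we obtain
\begin{align*}
D(-\hr)N(0)-N(-\hr)&=a\{\Delta+o_p(1)\},\\
D(-\hr)N(-\hr)-N(-2\hr)&=\gamma\Delta+o_p(1),
\end{align*}
where $\Delta=(1-\rho_R)^{-2}-(1-2\rho_R)^{-1}\ne0$. Taking the ratio proves the lemma.
\end{proof}

Since $\lambda_n$ is bounded, the identity
\begin{equation}\label{eq:sk}
\sqrt s\,a=\lambda_n(s/k)^{1/2-\rho_R}
\end{equation}
shows that $s/k\to\infty$. By the lemma, $\gamma B_n=a(s/k)^{\hr}\{1+o_p(1)\}$. Hence $B_n\topr0$ and, by \eqref{eq:sk}, $\sqrt k\,\gamma B_n=\hl\{1+o_p(1)\}$. The definitions of the two estimators give
$$
\log\frac{\widehat\theta_j^{\Adj}(\tau_n)}{\widehat\theta_j(\tau_n)}
=-\ell_n\frac{\hg B_n}{1-\hr}+B_n\frac{e^{\hr\ell_n}-1}{\hr}-\log\left\{1+\frac{\hg B_n}{(1-\hr)(1-\hg)}\right\}.
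$$
The last two terms are $B_nO_p(1)$. Multiplying by $\sqrt k/\ell_n$ and using $\ell_n\to\infty$ gives \eqref{eq:adj}. Under \eqref{eq:rate}, the limit $\mathcal N(0,\gamma^2)$ follows from part (i). \qed

\section{Proofs for Section \ref{sec:sharp}}\label{app:sharp}

We keep the notation of Appendix \ref{app:main} and put $x_n=\log(n/s)$. By the lack of memory of the exponential law, $p!(\mu_p^\circ)^p=\Expect[\{V(x_n+Y)-V(x_n)\}^p]$.

\subsection{Proof of Proposition \ref{prop:sharp}}

Integrating \eqref{eq:first} over $\simp$ gives $rf_R(r)/\Prob(R>r)\to1/\gamma$. The inverse of $V$ is the locally absolutely continuous function $y\mapsto-\log\Prob(R>e^y)$, whose derivative is therefore at least $1/(2\gamma)$ for almost all large $y$. So $V$ is $2\gamma$-Lipschitz on a half-line. By \eqref{eq:xi},
$$
L_{i,s}=V(x_n+Y_i)-V(x_n)+O_p(s^{-1/2}),\qquad\text{uniformly in }i\le s,
$$
and $0\le V(x_n+Y_i)-V(x_n)\le2\gamma Y_i$ for large $n$. Chebyshev's inequality gives $\mu_p^p-(\mu_p^\circ)^p=O_p(s^{-1/2})$. Since $\mu_p\topr\gamma>0$, also $\mu_p-\mu_p^\circ=O_p(s^{-1/2})$. By \eqref{eq:mu}, the numerator and denominator of $T_n$ have exact order $a$, so
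$$
\hr-\rho_n^\circ=O_p\left(1/(\sqrt s\,|a|)\right).
$$
In particular $\rho_n^\circ\to\rho_R$. The mean value theorem and \eqref{eq:sk} now give
\begin{align*}
|\hl-\lambda_n^\circ|&\le|\lambda_n|\,|\hr-\rho_n^\circ|\,(s/k)^{o_p(1)}\log(s/k)\\
&=O_p(1)\,(s/k)^{\rho_R-1/2+o_p(1)}\log(s/k)\topr0.
\end{align*}
Thus \eqref{eq:rate} is equivalent to $\lambda_n^\circ\to\lambda_R$, and it is sufficient by Theorem \ref{theo:main}.

If it fails, then $\lambda_n^\circ\to\lambda'\in[-\infty,\infty]\setminus\{\lambda_R\}$ along a subsequence. By \eqref{eq:adj}, along this subsequence either $|Z_n^{\Adj}|\topr\infty$, or $Z_n^{\Adj}$ has a normal limit with mean $(\lambda_R-\lambda')/(1-\rho_R)\ne0$. This proves necessity.

Under the hypotheses of the last assertion, there is $\delta>0$ such that $a=O(n^{-\delta})$ and
$$
V(x_n+y)-V(x_n)=\gamma y+a\{\psi(y)+O(n^{-\delta})\}
$$
uniformly in $y\ge0$. The calculation leading to \eqref{eq:mu}, with expectations in place of averages, gives $\mu_p^\circ=\gamma+a\{c_p+O(n^{-\delta})\}$. Hence $\rho_n^\circ-\rho_R=O(n^{-\delta})$ and $\lambda_n^\circ\to\lambda_R$. \qed

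\subsection{Proof of Proposition \ref{prop:example}}

Here $V(x)=x/2-e^{-x}-\frac23e^{-3x/2}$, so $\gamma=1/2$, $\rho_R=-1$ and $A_R(t)=1/t$. The two limits involving $A_R$ follow. At $r=e^{V(x)}$ we have $\Prob(R>r)=e^{-x}$ and $f_R(r)=e^{-x}/\{rV'(x)\}$, whence
$$
\Prob(R>r)=r^{-2}\{1-2r^{-2}+o(r^{-2})\},\qquad f_R(r)=2r^{-3}\{1-4r^{-2}+o(r^{-2})\}.
$$
With $r=\|\bfx\|_1$ we have $f(\bfx)=f_R(r)/r$, so \eqref{eq:first} holds with $h=1$. Moreover,
\begin{align*}
\Prob(X_j>t)&=\int_0^1\Prob(R>t/w)\,\diff w=\tfrac13t^{-2}\left\{1-\tfrac65t^{-2}+o(t^{-2})\right\},\\
\frac{t^2f(t\bfx)}{\Prob(X_j>t)}&=6r^{-4}\left\{1+\left(\tfrac65-4r^{-2}\right)t^{-2}+o(t^{-2})\right\},
\end{align*}
and the last expression depends on $\bfx$ only through $r$. So Condition \ref{cond:second} holds with $\rho=-2$, $A_{X_j}(t)=\frac{12}5t^{-2}$, $\kappa_j=6$ and $g_j(\bfx)=3r^{-4}-10r^{-6}$.

With $a=s/n$ we have exactly
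$$
V(x_n+y)-V(x_n)=\tfrac12y+a(1-e^{-y})+a^{3/2}\cdot\tfrac23(1-e^{-3y/2}).
$$
The two perturbations are the function $\psi$ for the parameters $-1$ and $-3/2$, which correspond to $z=1/2$ and $z=2/5$. Writing $c_p(z)=(z+\cdots+z^p)/p$ and expanding as for \eqref{eq:mu}, we find
$$
\mu_p^\circ=\tfrac12+a\,c_p(1/2)+a^{3/2}c_p(2/5)+O(a^2).
$$
Therefore, for every $\varphi$,
$$
T_n^\circ=\frac{\frac18+\frac3{25}\sqrt a+O(a)}{\frac1{12}+\frac9{125}\sqrt a+O(a)}=\frac32+\frac{18}{125}\sqrt a+O(a),\qquad
\rho_n^\circ=-1-\frac{48}{125}\sqrt a+O(a).
$$
Since $\sqrt a\log(s/k)\sim\frac13\sqrt{\log n}\to\infty$, we get $\lambda_n^\circ\to0$. By Proposition \ref{prop:sharp} and \eqref{eq:adj}, $Z_n^{\Adj}=Z_n+o_p(1)$, and Theorem \ref{theo:main}(i) gives the limit $\mathcal N(1/2,1/4)$. \qed

\end{document}
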